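# At High Accuracy, Rapidly Mixing Deep Belief Networks Have Exactly Three Levels of Depth

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Deep Belief Network (DBN) generates data by running a Gibbs chain in a Restricted Boltzmann Machine (RBM) and passing the result through directed layers. Le Roux and Bengio asked what additional layers contribute, since one RBM is already a universal approximator. We answer this question for networks whose Gibbs chain mixes rapidly. Call a representation of an $n$-bit distribution efficient if it reaches every error $\varepsilon$ with size and mixing time polynomial in $n$ and $\log(1/\varepsilon)$. We prove that, in this sense, two hidden layers are strictly more powerful than one, three are strictly more powerful than two, and further layers add nothing. Three hidden layers efficiently represent exactly the distributions that Boolean circuits efficiently sample. Both separations allow arbitrary real weights, use no complexity assumption, and are exponential at exponentially small error. The second separation requires high accuracy: two hidden layers suffice if the mixing time may grow almost linearly in $1/\varepsilon$.

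## 1 Introduction

Deep Belief Networks (Hinton, Osindero, & Teh, 2006) are often motivated by an analogy with Boolean circuits, where removing one layer can cost exponentially many gates. Le Roux and Bengio (2008) showed that a large enough RBM approximates any distribution on binary vectors. The benefit of depth must therefore be efficiency, and they left open how efficient a stack of layers can be.

Later work established that narrow DBNs of exponential depth are also universal (Sutskever & Hinton, 2008; Le Roux & Bengio, 2010; Montúfar & Ay, 2011). Less is known at polynomial size. Martens, Chattopadhyay, Pitassi, and Zemel (2013) proved an exponential lower bound for RBMs whose weights are not too large. Gao and Duan (2017) separated deep Boltzmann machines from RBMs, as representations of quantum states, under a complexity assumption. Closest to our work, Reinhart and De les Coves (2026) showed that deep Boltzmann machines attain their full efficient representational power with two hidden layers. They separated these machines from RBMs under complexity assumptions or restrictions on the weights.

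These results measure the size of a model and ignore the time needed to draw a sample from it. Yet a small RBM can be computationally hard to sample (Long & Servedio, 2010). Flattening a deep model by turning its computation into stiff constraints may therefore produce a model that can no longer generate data.

In this paper we count the mixing time of the top RBM as well as the number of units. The results are as follows, with $\varepsilon$ the error in total variation.

- **Three hidden layers.** The output of any randomized circuit of size $s$ is approximated arbitrarily well with $O(s)$ units and mixing time $O(s^4\log 2s)$. Neither bound depends on $\varepsilon$. Consequently, a rapidly mixing DBN of any depth can be flattened to three hidden layers and remain rapidly mixing.
- **Two hidden layers.** The same distributions are approximated with $O(s)$ units and mixing time $O((s^4/\varepsilon)\log(2s/\varepsilon))$. For the uniform distribution on a suitable linear code, size times mixing time must be $\Omega(\min\{1/\varepsilon,2^{n/200}\})$.
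- **One hidden layer.** A distribution on two points already needs mixing time $\Omega(1/\varepsilon)$, at any size.

The lower bounds hold for all real weights. They constrain only networks that mix, and they are superpolynomial only when the error is smaller than every inverse polynomial.

Several ingredients have precedents. Using one hidden unit per pattern is the device of Le Roux and Bengio (2008), and representing local interactions by hidden units goes back to Younes (1996). Bogdanov, Mossel, and Vadhan (2008) encoded circuits in Markov random fields. A random walk that advances and undoes a computation appears in Bennett (1982) and in Sinclair and Jerrum (1989), and we analyse ours by the flow method of Sinclair (1992). Lovett and Viola (2012) used error-correcting codes as hard distributions for shallow samplers. What we add is a way to impose arbitrarily strict constraints without freezing the Gibbs chain, a hand-over between two copies of a computation, and a proof that one directed layer cannot perform such a hand-over efficiently.

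### 1.1 Background

#### 1.1.1 RBMs and mixing time

An RBM with lower layer $\mathbf x\in\{0,1\}^N$ and upper layer $\mathbf z\in\{0,1\}^M$ is the distribution
$$\pi(\mathbf x,\mathbf z)\propto\exp(\mathbf z^TW\mathbf x+b^T\mathbf x+b'^T\mathbf z).$$
Given one layer, the units of the other are independent. Each is on with probability $\mathrm{sigm}(u)=1/(1+e^{-u})$, where its *input* $u$ is an affine function of the given layer. One Gibbs step goes up and then down:
$$K(\mathbf x,\mathbf x')=\sum_{\mathbf z}\pi(\mathbf z|\mathbf x)\,\pi(\mathbf x'|\mathbf z).$$

We write $\|\cdot\|$ for total variation distance, and $\pi$ also for the marginal of $\mathbf x$. The **mixing time** $T$ is the least $t\ge1$ such that $\|K^t(\mathbf x,\cdot)-\pi\|\le1/4$ for all $\mathbf x$.

We use two standard facts (Levin & Peres, 2017, chapters 4, 12 and 13). First, after $jT$ steps the distance to $\pi$ is at most $2^{-j}$. Second, $K$ is reversible and positive semidefinite, with Dirichlet form $E[\mathrm{Var}(f|\mathbf z)]$. Hence, if $\mathrm{Var}_\pi f\le R\,E[\mathrm{Var}(f|\mathbf z)]$ for all functions $f$ of $\mathbf x$, then
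$$\|K^t(\mathbf x,\cdot)-\pi\|\le \pi(\mathbf x)^{-1/2}e^{-t/R}.\tag{1}$$

#### 1.1.2 DBNs and samplers

A DBN with $\ell$ hidden layers has an RBM on $(\mathbf h^{(\ell-1)},\mathbf h^{(\ell)})$. Each lower layer, down to the visible layer $\mathbf v=\mathbf h^{(0)}\in\{0,1\}^n$, consists of sigmoid units that are independent given the layer above. The case $\ell=1$ is an RBM. The **size** of a DBN is its number of units, and its mixing time is that of its RBM. We denote its visible distribution by $p$ and the target by $p_0$.

A **sampler of size $s$** produces bits $g_1,\dots,g_s$ in order. Each bit is either a fresh fair *coin* or a *gate*, that is, a Boolean function of at most two earlier bits. The output consists of $n$ designated bits, so $n\le s$. We require that each bit be read by at most two gates. Inserting copies achieves this at a constant factor in size.

Logarithms are natural, and $0<\varepsilon\le1/2$ in all upper bounds. The inequality $p\ge e^{-\varepsilon}p_0$ implies both $KL(p_0\|p)\le\varepsilon$ and $\|p-p_0\|\le\varepsilon$.

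## 2 Three Hidden Layers are Enough

### 2.1 Strict Constraints Need Not Freeze the Chain

Consider a list of constraints on $\mathbf x$. Each constraint involves at most four variables, and each variable occurs in at most three constraints. Let $V(\mathbf x)$ be the number of violated constraints, and fix a scale $a>0$.

For every constraint and every assignment $u$ of its variables, create an upper unit with input
$$a_u\,(1-d(\mathbf x,u)),\qquad a_u=\begin{cases}2a&\text{if $u$ satisfies the constraint,}\\ a&\text{otherwise.}\end{cases}\tag{2}$$
Here $d$ is the Hamming distance on those variables, which is affine in $\mathbf x$. The threshold sits exactly at distance 1, so the unit is undecided on the neighbours of its pattern. This keeps the chain moving however large $a$ becomes.

Let $\mathbf x^i$ denote $\mathbf x$ with bit $i$ flipped. For any distribution $\mu$, put
$$\mathcal E_i^\mu(f)=\sum_{\mathbf x:\,x_i=0}\min\{\mu(\mathbf x),\mu(\mathbf x^i)\}\,\big(f(\mathbf x)-f(\mathbf x^i)\big)^2 .$$

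**Lemma 2.1.** *The RBM with the $M$ upper units (2) and any lower biases $b$ satisfies:*

1. *$\pi(\mathbf x)\propto\exp(b^T\mathbf x-aV(\mathbf x)+\eta(\mathbf x))$, where $0\le\eta\le Me^{-a}$;*
2. *$E[\mathrm{Var}(f|\mathbf z)]\ge2^{-49}\,\mathcal E_i^\pi(f)$ for all $f$ and $i$.*

*Proof.* Summing out a unit gives the factor $1+\exp(a_u(1-d))$. This equals $e^{a_u}(1+e^{-a_u})$ for $d=0$, equals 2 for $d=1$, and lies in $[1,1+e^{-a}]$ for $d\ge2$. A constraint on $r$ variables always has one pattern at distance 0 and $r$ patterns at distance 1. This proves the first claim.

For the second, the law of total variance gives
$$E[\mathrm{Var}(f|\mathbf z)]\ge E[\mathrm{Var}(f|\mathbf z,\mathbf x_{-i})]
=\sum_{\mathbf x:\,x_i=0}\sum_{\mathbf z}\frac{\pi(\mathbf x,\mathbf z)\pi(\mathbf x^i,\mathbf z)}{\pi(\mathbf x,\mathbf z)+\pi(\mathbf x^i,\mathbf z)}\big(f(\mathbf x)-f(\mathbf x^i)\big)^2 .$$
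The fraction is at least
$$\tfrac12\min\{\pi(\mathbf x),\pi(\mathbf x^i)\}\,\min\{\pi(\mathbf z|\mathbf x),\pi(\mathbf z|\mathbf x^i)\}.$$

At most 48 upper units depend on $x_i$. For each of them, flipping $x_i$ changes the integer $1-d$ by one, so its two inputs never have strictly opposite signs. Some value of the unit therefore has probability at least $1/2$ under both $\mathbf x$ and $\mathbf x^i$. The remaining units have the same law under both. Thus $\sum_{\mathbf z}\min\{\pi(\mathbf z|\mathbf x),\pi(\mathbf z|\mathbf x^i)\}\ge2^{-48}$. □

### 2.2 An RBM that Keeps Recomputing its Sample

Fix a sampler of size $s$ and a number $\Lambda\ge s$. A **lane** consists of data bits $g_1,\dots,g_s$ and clock bits $c_1,\dots,c_s$, with two kinds of constraints:

- $c_{j+1}\le c_j$, for each $j<s$;
- for each gate $j$, if $c_j=1$ then $g_j$ has the value prescribed by its arguments.

The bit $c_j$ receives bias $\log2$ when $j$ is a gate, and $c_s$ receives an additional bias $\log\Lambda$. All other lower biases are zero. A lane is **finished** if $c_s=1$.

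The lower layer of our RBM consists of two lanes $A$ and $B$. One last constraint requires at least one of them to be finished. The upper layer is given by (2). There are at most $2s$ gate constraints and $2s-1$ constraints on two variables, so $N=4s$ and $M\le40s$. Each variable occurs in at most three constraints.

Let $\pi_\infty$ be proportional to $e^{b^T\mathbf x}$ on the states that violate no constraint, and zero elsewhere. Switching on a gate halves the number of permitted data vectors and doubles their weight. Hence, under $\pi_\infty$, each permitted pair of clocks has probability proportional to $\Lambda^{c_s^A+c_s^B}$. Given the clocks, the data in a finished lane are distributed exactly as a run of the sampler.

**Proposition 2.2.** *There is an absolute constant $C_0$ such that, for every $a\ge C_0\log(2\Lambda)$, this RBM satisfies*
$$\pi\ge\exp\!\big(-55(s+1)^3e^{-a}\big)\,\pi_\infty$$
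*and has mixing time $O(s^3\Lambda\log(2\Lambda))$, uniformly in $a$.*

*Proof sketch.* A lane can be erased from its last bit to its first, and then rebuilt with fresh coins. Doing this to one lane while the other is finished, and then exchanging their roles, forgets the initial state. No intermediate state is used much more often than its equilibrium probability allows. Together with Lemma 2.1, this bounds the spectral gap.

Proof in appendix.

### 2.3 Three Layers can Replace Any Number of Layers

We now state the main upper bound.

**Theorem 2.3.** *Let $p_0$ be the output distribution of a sampler of size $s$. For every $\varepsilon$, there is a DBN of each of the following kinds with $O(s)$ units, parameters of magnitude $O(\log(2s/\varepsilon))$, and $p\ge e^{-\varepsilon}p_0$:*

1. *three hidden layers and mixing time $O(s^4\log2s)$;*
2. *two hidden layers and mixing time $O((s^4/\varepsilon)\log(2s/\varepsilon))$.*

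*Proof.* Place the RBM of Section 2.2 on top, and let $y^A$ and $y^B$ be the output bits of its lanes.

For the first part take $\Lambda=s$. The layer below the RBM computes the $2n$ conjunctions $c_s^A\wedge y_i^A$ and $\neg c_s^A\wedge y_i^B$. The visible unit $v_i$ computes the disjunction of the two conjunctions with index $i$. The network thus reads lane $A$ if it is finished and lane $B$ otherwise. Under $\pi_\infty$ the selected lane is always finished, and the choice depends only on the clocks. The result therefore has law exactly $p_0$.

Each of these $3n$ functions is implemented by a sigmoid unit with parameters $O(a)$, whose input has the correct sign and magnitude at least $a$. All of them are correct with probability at least $(1+e^{-a})^{-3n}$. By Proposition 2.2,
$$p\ge\exp\!\big(-58(s+1)^3e^{-a}\big)\,p_0 .$$
It suffices to take $a$ equal to a large constant times $\log(2s/\varepsilon)$.

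For the second part take $\Lambda=2s/\varepsilon$, and let the visible layer copy $y^A$. Under $\pi_\infty$, lane $A$ is finished with probability
$$\frac{\Lambda^2+s\Lambda}{\Lambda^2+2s\Lambda}\ge e^{-s/\Lambda}=e^{-\varepsilon/2}.$$
The same choice of $a$, with a large enough constant, makes the product of the remaining factors at least $e^{-\varepsilon/2}$. □

To apply this theorem to a deep network, we convert the network into a sampler. The conversion must not depend on the magnitude of the weights.

**Lemma 2.4.**

1. *A DBN of size $S$ and mixing time $T$, with any depth and any real weights, is within total variation $\varepsilon$ of a sampler of size polynomial in $S$, $T$ and $\log(1/\varepsilon)$.*
2. *If $p_0$ is within total variation $2^{-r}$ of a sampler of size $s$, for an integer $r\ge1$, then some sampler of size $O(s+r)$ has a law $q$ with $KL(p_0\|q)\le2^{1-r}(1+n+r)$.*

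Proof in appendix.

**Corollary 2.5.** *Let $p_0$ be the distribution of a DBN of size $S$ and mixing time $T$, of any depth. Some DBN with three hidden layers achieves $KL(p_0\|p)\le\varepsilon$ with size and mixing time polynomial in $S$, $T$ and $\log(1/\varepsilon)$.*

*Proof.* Lemma 2.4, with $r=O(\log(2n/\varepsilon))$, gives a sampler with $KL(p_0\|q)\le\varepsilon/2$. Theorem 2.3 then gives $p\ge e^{-\varepsilon/2}q$. □

## 3 Representational Power of Shallower Networks

### 3.1 One Hidden Layer

We begin with a simple bottleneck argument, which will also be needed for two layers.

**Lemma 3.1.** *Suppose that, given some random variable, $\mathbf v$ and $\mathbf v'$ are independent draws from the same product distribution. Let $p$ be their common marginal law. If no two points of $C\subseteq\{0,1\}^n$ are at Hamming distance one, then*
$$\Pr[\mathbf v\ne\mathbf v']\le2(1-p(C)).$$

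*Proof.* When $\mathbf v\ne\mathbf v'$, exchange their values in the first coordinate where they differ. This is an involution on pairs, and it preserves their probabilities. It sends $\mathbf v$ to a neighbour $\tilde{\mathbf v}$, so one of $\mathbf v$ and $\tilde{\mathbf v}$ lies outside $C$. Each of these events has probability at most $1-p(C)$. □

**Proposition 3.2.** *Let $n\ge2$, and let $p_0$ be uniform on $\{0^n,1^n\}$. Every RBM with $\|p-p_0\|\le\varepsilon$ has mixing time $T\ge1/(12\varepsilon)$. A DBN with two hidden layers of one unit each approximates $p_0$ arbitrarily well with $T=1$.*

*Proof.* Start the chain $\mathbf v_0,\mathbf v_1,\dots$ at equilibrium. Consecutive states satisfy the hypothesis of Lemma 3.1, given the hidden vector between them. Hence
$$1-2\varepsilon T\le\Pr[\mathbf v_T=\mathbf v_0]\le\tfrac14+\max_{\mathbf v}p(\mathbf v)\le\tfrac34+\varepsilon,$$
which gives $3\varepsilon T\ge1/4$.

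For the DBN, give the top RBM zero parameters and let all visible units copy its lower unit. □

The lower bound uses only that the visible units lie on one side of a bipartite graph. It therefore also holds for deep Boltzmann machines of any depth, sampled by alternating between even and odd layers.

### 3.2 Two Hidden Layers

A directed layer removes this obstacle, because one hidden unit can change many visible units at once. However, a given hidden unit always pushes each visible unit in the same direction. We construct a distribution for which a small supply of such directions is useless.

Write $\hat{\mathbf v}\in\{-1,1\}^n$ for the vector with entries $2v_i-1$.

**Lemma 3.3.** *For $n\ge500$ there is a binary linear code $C$ of dimension $k=\lfloor n/200\rfloor$ such that:*

1. *distinct codewords are at Hamming distance at least $0.45n$;*
2. *for each $\sigma\in\{-1,1\}^n$, the set $B_\sigma=\{\mathbf v\in C:|\sigma^T\hat{\mathbf v}|\ge0.45n\}$ has at most 8 elements.*

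Proof in appendix.

**Theorem 3.4.** *Let $p_0$ be uniform on this code. Consider a DBN with two hidden layers and arbitrary real weights, with $m\ge1$ units in $\mathbf h^{(1)}$ and any number in $\mathbf h^{(2)}$. If $\|p-p_0\|\le\varepsilon$, its mixing time satisfies*
$$mT\ge\frac1{7\,(\varepsilon+2^{3-k})}.$$
*With three hidden layers, $O(n^2)$ units and $T=1$ suffice to approximate $p_0$ arbitrarily well.*

*Proof.* Write $\mathbf h$ for $\mathbf h^{(1)}$, and put $\delta=\varepsilon+8/|C|$. We may generate the visible layer as $G_\xi(\mathbf h)$, where
$$G_\xi(\mathbf h)_i=\mathbf 1\Big[\sum_jW_{ij}h_j+b_i+\xi_i>0\Big]$$
and the $\xi_i$ are independent logistic variables. For each hidden unit $j$, define $\sigma^j_i=1$ if $W_{ij}\ge0$ and $\sigma^j_i=-1$ otherwise. Let $C_j=C\setminus B_{\sigma^j}$. Then $p(C_j)\ge1-\delta$.

*Changing one unit.* Fix $\xi$ and switch $h_j$ from 0 to 1, changing the output from $\mathbf v$ to $\mathbf v'$. Every visible bit that changes moves in the direction $\sigma^j_i$. Therefore
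$$(\sigma^j)^T(\hat{\mathbf v}'-\hat{\mathbf v})=2\,d(\mathbf v,\mathbf v').$$
If both outputs lie in $C_j$, the left side is less than $0.9n$. The minimum distance of $C$ then forces $\mathbf v=\mathbf v'$.

*One Gibbs step.* Let $\mathbf h,\mathbf h'$ be consecutive states of the chain at equilibrium, independent of $\xi$. Given the upper layer between them, they are independent draws from the same product distribution. Every hybrid
$$(h'_1,\dots,h'_j,h_{j+1},\dots,h_m)$$
thus has the equilibrium law, and its image under $G_\xi$ has law $p$.

With probability at least $1-2m\delta$, for every $j$, hybrids $j-1$ and $j$ both have their image in $C_j$. By the preceding paragraph all the images are then equal. Hence
$$\Pr[G_\xi(\mathbf h)\ne G_\xi(\mathbf h')]\le2m\delta .$$

*The whole chain.* Run the chain $\mathbf h_0,\dots,\mathbf h_T$ from equilibrium, and let $\xi'$ be an independent copy of $\xi$. Lemma 3.1, applied given $\mathbf h_T$, shows that $G_\xi(\mathbf h_T)\ne G_{\xi'}(\mathbf h_T)$ with probability at most $2\varepsilon$. It follows that
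$$\Pr[G_{\xi'}(\mathbf h_T)=G_\xi(\mathbf h_0)]\ge1-2mT\delta-2\varepsilon .$$

On the other hand, given $\mathbf h_0$ and $\xi$, the law of $G_{\xi'}(\mathbf h_T)$ is within $1/4$ of $p$. The same probability is therefore at most $1/4+\varepsilon+1/|C|$. Combining the two bounds,
$$\tfrac34\le2mT\delta+3\varepsilon+1/|C|\le5mT\delta ,$$
which proves the lower bound.

*Three layers.* Use a top RBM with zero parameters, whose lower layer holds $k$ fair coins. Each codeword bit is the parity of a sum $u\in\{0,\dots,k\}$ of some of these coins. This parity equals $\sum_{t=1}^k(-1)^{t+1}\mathbf 1[u\ge t]$. A layer of $nk$ threshold units followed by the visible layer therefore computes the codeword. Scaling up their weights makes the error arbitrarily small. □

For this distribution and $2^{-k}\le\varepsilon\le1/2$, Theorems 2.3 and 3.4 determine the least product of size and mixing time with two hidden layers. It is $1/\varepsilon$, up to a factor polynomial in $n$.

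### 3.3 The Complete Hierarchy

Consider families $(p_{0,n})$ of distributions on $\{0,1\}^n$. Let $\mathcal D_\ell$ contain the families such that, for all $n$ and $\varepsilon$, some DBN with $\ell$ hidden layers achieves $KL(p_{0,n}\|p)\le\varepsilon$ with size and mixing time polynomial in $n$ and $\log(1/\varepsilon)$. Define $\mathcal D_*$ in the same way, with no restriction on depth.

Let $\mathcal S$ contain the families that samplers of size polynomial in $n$ and $\log(1/\varepsilon)$ approximate within total variation $\varepsilon$. All these classes are non-uniform: the networks and samplers are only required to exist.

**Theorem 3.5.** *For these classes of high-accuracy, rapidly mixing representations,*
$$\mathcal D_1\subsetneq\mathcal D_2\subsetneq\mathcal D_3=\mathcal D_4=\dots=\mathcal D_*=\mathcal S .$$

*Proof.* Append a bottom layer that copies the old visible layer correctly with probability at least $e^{-\varepsilon}$. This leaves the mixing time unchanged and adds at most $\varepsilon$ to the divergence. Hence $\mathcal D_\ell\subseteq\mathcal D_{\ell+1}\subseteq\mathcal D_*$.

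Pinsker's inequality and the first part of Lemma 2.4 give $\mathcal D_*\subseteq\mathcal S$. The second part of that lemma and Theorem 2.3 give $\mathcal S\subseteq\mathcal D_3$.

For strictness, ask for divergence $2^{-2n}$, which implies total variation at most $2^{-n}$. An efficient representation would then have size and mixing time polynomial in $n$. Proposition 3.2 excludes this with one hidden layer for a family in $\mathcal D_2$. Theorem 3.4 excludes it with two hidden layers for a family in $\mathcal D_3$. □

### 3.4 Open Questions

Theorem 3.5 leaves three questions unanswered.

- How do one and two hidden layers compare at constant error, with unrestricted weights? Proposition 3.2 gives only a constant bound in that regime.
- How much mixing time does flattening require? Our lanes execute one gate at a time, so the bound depends on the size of the sampler even when its depth is small.
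- Is there a simple description of $\mathcal D_2$? The proof of Theorem 3.4 gives a geometric obstruction to membership, but no converse.

## 4 Conclusions

We have determined what depth contributes to a DBN when size and mixing time must be polynomial in $n$ and $\log(1/\varepsilon)$. The first directed layer lets the model move between distant visible vectors. The second lets it switch between two arbitrary samples without displaying an invalid one. After that, the top RBM can take over the work of any further layers, at a polynomial cost in units and Gibbs steps.

These results concern representation and sampling. The constants in the construction are large, and we make no claim that a training algorithm finds its weights. Additional layers may still ease learning or give polynomial savings, but they do not enlarge the class of distributions that can be generated efficiently.

## 5 Appendix

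### 5.1 Proof of Proposition 2.2

*Proof.* Put $\theta=e^{-a}$ and $\rho=2(s+1)^3\theta$. Since $s+1\le2\Lambda$, a large enough $C_0$ ensures that $\rho\le1$, $42s\theta\le\log2$ and $a\ge1+\log\Lambda$. Let
$$\Phi(\mathbf x)=e^{b^T\mathbf x}\theta^{V(\mathbf x)}.$$
By Lemma 2.1, $\pi\propto\Phi e^\eta$ with $0\le\eta\le40s\theta$.

**Step 1: weights of clocks.** An *ascent* of a clock is an index $j$ with $c_j<c_{j+1}$. Define
$$w(c)=\theta^{\#\text{ascents}}\Lambda^{c_s}.$$
Fix a prefix $c_1,\dots,c_j$ with $0\le j<s$, using the convention $c_0=1$.

A completion of the prefix with $r\ge1$ new ascents changes value at most $2r+1$ times. There are thus at most $(s+1)^{2r+1}\le(s+1)^{3r}$ such completions. Relative to the weight of the all-zero completion, they contribute in total at most
$$\Lambda\sum_{r\ge1}\big((s+1)^3\theta\big)^r\le\rho\Lambda.$$
Completions with no new ascent contribute at most $s+\Lambda$. Consequently
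$$\sum_{c_{j+1},\dots,c_s}w(c)\le3\Lambda\;w(c_1,\dots,c_j,0,\dots,0).\tag{3}$$
In particular, the total weight of all clocks is at most $3\Lambda$, and that of clocks with an ascent is at most $\rho\Lambda$.

**Step 2: accuracy.** The states that violate no constraint have total $\Phi$-weight
$$Z_0=4^s(\Lambda^2+2s\Lambda).$$
To bound the weight of all states, fix the clocks and sum over the data bits from last to first. Each data bit contributes 2, or $2(1+\theta)$ if it is a gate whose clock bit is on. Step 1 gives
$$\sum_{\mathbf x}\Phi(\mathbf x)\le4^s(1+\theta)^{2s}\big(\Lambda^2+2s\Lambda+\theta s^2+6\rho\Lambda^2\big)\le Z_0\,e^{15(s+1)^3\theta}.$$
Here $\theta s^2$ accounts for two unfinished clocks without ascents, and $6\rho\Lambda^2$ for pairs containing an ascent. Including the factor $e^\eta$, we get $\pi\ge e^{-55(s+1)^3\theta}\pi_\infty$.

**Step 3: a reference distribution.** Define a distribution $\mu$ on one lane as follows. Draw $c$ with probability proportional to $w(c)$, and then draw the data bits in order. If $j$ is a coin or $c_j=0$, the bit $g_j$ is uniform. Otherwise it takes its prescribed value with probability $1/(1+\theta)$. By Step 1,
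$$\mu(c_s=1)\ge1/3.$$

Let $\kappa(A,B)$ be 1 if some lane is finished and $\theta$ otherwise, and put
$$\pi^*(A,B)=\mu(A)\mu(B)\kappa(A,B)/Z,$$
where $Z$ normalizes. Then $\pi^*\propto\Phi\,(1+\theta)^{-r(\mathbf x)}$, where $r(\mathbf x)\le2s$ counts the gates whose clock bit is on. Since $42s\theta\le\log 2$,
$$\tfrac12\pi^*\le\pi\le2\pi^*.\tag{4}$$

**Step 4: erasing and renewing a lane.** Take $(c,g)\sim\mu$ and an independent uniform vector $U\in\{0,1\}^s$. For $j=s,s-1,\dots,1$, first set $c_j$ to 0 and then set $g_j$ to $U_j$. This *erasing path* has $2s$ steps and ends at $(0^s,U)$.

Once the positions above $j$ are erased, the clock is $c'=(c_1,\dots,c_j,0,\dots,0)$. Given $c'$, the data have exactly the law $\mu(\cdot|c')$. By (3), the law of this state is at most $3\Lambda\mu$. This also holds for $j=s$, where the law is $\mu$.

The state between the two updates at position $j$ differs from the next state only in that $g_j$ has not yet been replaced by a uniform bit. Its law is at most twice the law of the next state. Every state on the path therefore has law at most $6\Lambda\mu$.

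To *renew* a lane, erase it and then follow backwards the erasing path of an independent lane drawn from $\mu(\cdot|c_s=1)$, using the same $U$. This takes $4s$ steps. As $\mu(\cdot|c_s=1)\le3\mu$, every state of a renewal started from $\mu$ has law at most $18\Lambda\mu$.

**Step 5: renewing both lanes.** Start from $X_0=(A,B)$. If $B$ is finished, renew $A$ and then $B$. Otherwise renew $B$ and then $A$. Use independent randomness for the two lanes. This gives a path $X_0,\dots,X_L$ with $L=8s$, whose endpoint is independent of $X_0$. Each step changes at most one bit, and at each time there are only two possibilities for its index.

Along the path, $\kappa(X_t)\ge\kappa(X_0)$. Indeed, if some lane is finished at the start, the lane that is not being renewed is always finished. Otherwise $\kappa(X_0)$ already has its smallest value.

Suppose first that $X_0\sim\mu\otimes\mu$. For either fixed order of renewal, the lanes are independent at each time. One has law at most $18\Lambda\mu$ and the other at most $3\mu$. Adding the two orders, the law of $X_t$ is at most $108\Lambda\,\mu\otimes\mu$.

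Starting from $\pi^*$ instead multiplies the probability of each path by $\kappa(X_0)/Z\le\kappa(X_t)/Z$. Hence, for $X_0\sim\pi^*$,
$$\Pr[X_t=\mathbf x]\le D\,\pi^*(\mathbf x)\quad\text{for all $t$ and $\mathbf x$},\qquad D=108\Lambda.\tag{5}$$

**Step 6: the spectral gap.** By (5), the probability of moving from $\mathbf x$ to $\mathbf x^i$ at a given time is at most $D\min\{\pi^*(\mathbf x),\pi^*(\mathbf x^i)\}$. There are two possible indices and two directions. Independence of the endpoints and the Cauchy–Schwarz inequality give
$$\mathrm{Var}_{\pi^*}f\le E\big[(f(X_0)-f(X_L))^2\big]\le L\sum_{t=1}^LE\big[(f(X_t)-f(X_{t-1}))^2\big]\le4L^2D\max_i\mathcal E_i^{\pi^*}(f).$$

By (4), $\mathrm{Var}_\pi f\le2\mathrm{Var}_{\pi^*}f$ and $\mathcal E_i^{\pi^*}\le2\mathcal E_i^\pi$. Lemma 2.1 now yields
$$\mathrm{Var}_\pi f\le R\,E[\mathrm{Var}(f|\mathbf z)],\qquad R=2^{53}L^2D=O(s^2\Lambda).$$

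There are $2^{4s}$ states, and $\theta^{4s}\le\Phi\le4^s\Lambda^2$. Thus $\log(1/\pi(\mathbf x))=O(sa)$ for every $\mathbf x$. By (1), the chain is within $1/16$ of equilibrium after $O(s^3\Lambda a)$ steps, from every start.

**Step 7: removing the dependence on $a$.** Let $a_0=C_0\log(2\Lambda)$, and let $t_0=O(s^3\Lambda a_0)$ be the number of steps given by Step 6 at scale $a_0$. The implied constant does not depend on $C_0$. Write $K_a$ for the Gibbs kernel at scale $a\ge a_0$.

Given the opposite layer, the input of any unit has the form $ja+\beta$. Here $j$ is an integer, $0\le\beta\le\log(2\Lambda)$, and neither depends on $a$. If $j=0$, the unit has the same law at both scales. Otherwise its two activation probabilities lie within $2\Lambda e^{-a_0}$ of the same endpoint of $[0,1]$. Coupling the updates of the at most $44s$ units gives
$$\|K_a^{t_0}(\mathbf x,\cdot)-K_{a_0}^{t_0}(\mathbf x,\cdot)\|\le88\,s\Lambda t_0e^{-a_0}=O(\Lambda^6a_0e^{-a_0}).$$

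This is at most $1/16$ when $C_0$ is a large enough absolute constant. Every row of $K_a^{t_0}$ is then within $1/8$ of the equilibrium at scale $a_0$, so any two rows are within $1/4$ of each other. The equilibrium at scale $a$ is an average of these rows. The mixing time is therefore at most $t_0$. □

### 5.2 Proof of Lemma 2.4

*Proof.* **First part.** Run the top chain from the zero vector for $t=T\lceil\log_2(2/\varepsilon)\rceil$ steps, and then sample the directed layers. The output is within $\varepsilon/2$ of the DBN's distribution, and there are at most $S(t+1)$ unit updates. It suffices to simulate each update with error $3\delta$, where $\delta=\varepsilon/(6S(t+1))$.

We first shorten the weights, adapting the classical argument for threshold gates (Muroga, 1971). Let $u$ be the input of a unit, an affine function on $\{0,1\}^d$ with $d\le S$, and let $Q=\lceil1/\delta\rceil$. For every $\mathbf x$, impose the following on an unknown affine function $u'$:

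- if $u(\mathbf x)\ge Q$, then $u'(\mathbf x)\ge Q$;
- if $u(\mathbf x)\le-Q$, then $u'(\mathbf x)\le-Q$;
- otherwise $\lfloor Qu(\mathbf x)\rfloor\le Qu'(\mathbf x)\le\lfloor Qu(\mathbf x)\rfloor+1$.

Every solution satisfies $|\mathrm{sigm}(u')-\mathrm{sigm}(u)|\le\delta$ on the cube. The system is feasible, since $u$ solves it.

In the $d+1$ coefficients of $Qu'$, the system has a matrix of full column rank with entries in $\{0,\pm1\}$. Its right-hand sides are integers of magnitude at most $Q^2+1$. The solution polyhedron therefore has a vertex. By Cramer's rule, the coordinates of this vertex are rationals whose length is polynomial in $d$ and $\log Q$.

A circuit of size polynomial in $d$ and $\log Q$ can evaluate this $u'$ and approximate its sigmoid within $\delta$. It then draws a bit with that probability, up to a further error $\delta$, by comparison with $O(\log Q)$ fair coins. This proves the first part.

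**Second part.** Modify the sampler so that it outputs $n$ fresh coins whenever $r$ other fresh coins all equal 1. The new sampler has size $O(s+r)$. Its law $q$ satisfies $\|p_0-q\|\le2^{1-r}$ and $q\ge2^{-n-r}$.

For $1\ge\alpha>\beta>0$ we have
$$\alpha\log\frac\alpha\beta=(\alpha-\beta)\log\frac\alpha\beta+\beta\log\frac\alpha\beta\le(\alpha-\beta)\Big(\log\frac1\beta+1\Big).$$
Sum this inequality over the points where $p_0>q$. The other terms of the divergence are nonpositive, so $KL(p_0\|q)\le2^{1-r}(1+n+r)$. □

### 5.3 Proof of Lemma 3.3

*Proof.* We use a random linear code and the usual argument for the Johnson bound.

Choose a uniformly random linear map from $\mathbb F_2^k$ to $\mathbb F_2^n$. The image $\mathbf v$ of a nonzero message is uniform, so Hoeffding's inequality gives
$$\Pr\Big[\big|\textstyle\sum_i\hat v_i\big|>n/10\Big]\le2e^{-n/200}.$$
For $n\ge500$ we have $2^{k+1}e^{-n/200}<1$. Some map therefore avoids this event for every nonzero message. That map is injective, and we let $C$ be its image.

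By linearity, distinct codewords satisfy $|\hat{\mathbf v}^T\hat{\mathbf v}'|\le n/10$. Their distance is thus at least $0.45n$.

Now let $J=|B_\sigma|$, and suppose that $J\ge1$. Let $\mathbf y$ be the sum of the vectors $\mathrm{sign}(\sigma^T\hat{\mathbf v})\,\hat{\mathbf v}$ over $\mathbf v\in B_\sigma$. The Cauchy–Schwarz inequality gives
$$(0.45\,nJ)^2\le(\sigma^T\mathbf y)^2\le n\,\mathbf y^T\mathbf y\le n\Big(Jn+J(J-1)\frac n{10}\Big).$$
Hence $0.1025\,J\le0.9$, and so $J\le8$. □
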